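# State-Based Decision Diagrams for Graph Coloring: Hard to Find, Nearly Matched by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A small relaxed decision diagram can certify a strong lower bound on the chromatic number. We ask whether such a diagram can be found when it exists, and whether its bound can be obtained without it. We answer both questions for state-based diagrams, whose nodes carry sets of eligible vertices, as in iterative refinement and top-down merging. Unless P = NP, no polynomial-time algorithm always finds such a diagram with a bound within a factor $n^c$ of the chromatic number, for some $c>0$. This holds even on $n$-vertex graphs for which every variable ordering admits a diagram of width two that proves optimality. Unless NP has quasi-polynomial algorithms, the loss relative to the best diagram of width two is as large as $n^{1-\varepsilon}$. In contrast, level $O(\varepsilon^{-1}\log W\log^2 n)$ of the Lasserre hierarchy dominates, up to a factor $1+\varepsilon$, the linear flow bound of every state-based diagram of width $W$, for all graphs and all orderings. It dominates the integer flow bound up to a further factor $O(\log n)$. The result for the linear bound extends to branch-and-bound over such diagrams.

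**Keywords** Graph coloring · Decision diagrams · Column elimination · Semidefinite programming · Hardness of approximation

## 1 Introduction

Proving that a vertex coloring is optimal requires a lower bound on the chromatic number. Van Hoeve [20] proposed to derive this bound from a relaxed decision diagram [3], whose paths represent all independent sets of the graph and possibly other sets. A minimum flow that covers the vertices provides the bound, and paths containing an edge are removed by splitting nodes. The method has since become a general framework known as column elimination [21].

Its appeal is that a small diagram may suffice. In the best case, the final diagram is exponentially smaller than the exact one [20, Theorem 7], and large savings also occur on benchmark instances. Reaching the best case, however, requires good choices of the variable ordering, of the conflicts to separate, and of the arcs to redirect. This leaves two questions. If some small diagram gives a good bound, can an algorithm find a comparable diagram? If not, can the bound be obtained in another way?

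Earlier work mostly concerns exact representations. Brand and Held [12] showed that the linear flow bound of an exact diagram is the fractional chromatic number. Optimizing the ordering of an exact binary decision diagram is NP-hard [11]. Korhonen [22] showed that near-optimal dynamic programs for weighted independent set can be constructed on graphs of bounded degree and on minor-free graphs. Bergougnoux et al. [9] solve independent set in quasi-polynomial time on graphs of bounded sim-width, without being given a decomposition. Lift-and-project hierarchies are exact at a level that depends on the treewidth [10].

These results do not apply to relaxed diagrams, which may ignore most edges and therefore impose no decomposition on the graph. For relaxed diagrams, Bergman and Cire [6] search for an optimal relaxation by integer programming. Our first question is the analogue of automatability in proof complexity, which was settled for resolution by Atserias and Müller [4]. The model for our second question is the sandwich theorem of Lovász [24]: large cliques are hard to find, but a semidefinite program gives a coloring bound at least as good as all of them. A clique corresponds to a diagram of width two, and we extend both statements to diagrams of much larger width.

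**Contributions.** All results concern state-based diagrams (Definition 1), which include those generated in [20] and by the merging procedure of [7].

1. We prove a sandwich theorem (Theorem 1). A semidefinite program that depends only on $G$, $W$, and $\varepsilon$ gives a valid coloring bound that is at least $1/(1+\varepsilon)$ times the linear flow bound of every diagram of width $W$. Its size is quasi-polynomial for polynomial $W$ and fixed $\varepsilon$. Theorem 2 extends this to branch-and-bound with a new ordering in each subproblem.
2. We prove that good diagrams are hard to find (Theorems 3 and 4). It is NP-hard to distinguish graphs for which width two proves optimality from graphs for which all diagrams of width up to $\exp(\exp((\ln n)^\beta))$ miss the same target by a factor $n^c$. Here $\beta<1$ is arbitrary and $c>0$ depends on $\beta$. Under quasi-polynomial reductions, the gap between the two widths becomes $n^{1-\varepsilon}$ versus $n^{\varepsilon}$. Both results cover the integer flow model and all orderings.

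Both contributions rest on one observation. A path that avoids the neighbors of a few later vertices keeps these vertices eligible. If they form a representative sample and the layer has few nodes, the path must then keep almost all of the sampled population eligible.

## 2 Graph Coloring by Semidefinite Programming

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, and put $h=\lceil\log_2 n\rceil$. We write $N_v$ for the set of neighbors of $v$, and $N(F)=\bigcup_{v\in F}N_v$. The clique number and chromatic number are $\omega(G)$ and $\chi(G)$. The fractional chromatic number $\chi_f(G)$ is the minimum of $\sum_I z_I$ over nonnegative weights on the independent sets with $\sum_{I\ni v}z_I=1$ for all $v\in V$.

We consider real polynomials in variables $x_v$, $v\in V$, modulo the relations
$$x_v^2=x_v\quad(v\in V),\qquad x_vx_{v'}=0\quad(\{v,v'\}\in E).$$
We write $x_F=\prod_{v\in F}x_v$, so that $x_F^2=x_F$. A *functional of level $d$* is a linear map $\mu$ from the polynomials of degree at most $2d$ to $\mathbb R$ such that $\mu(f^2)\ge0$ whenever $\deg f\le d$. We do not require $\mu(1)=1$. Define
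$$\psi_d(G)=\min\{\mu(1)\mid \mu\text{ has level }d,\ \mu(x_v)=1\ \ \forall v\in V\}.\tag{1}$$

This form of the Lasserre hierarchy [23] is due to Gvozdenović and Laurent [17]. It is a semidefinite program of size $n^{O(d)}$, and $\psi_1(G)$ is the Lovász number of the complement of $G$. A fractional coloring $z$ gives the feasible functional $\mu(f)=\sum_I z_If(\mathbf 1_I)$. Therefore
$$\psi_d(G)\le\chi_f(G)\le\chi(G).$$

## 3 Decision Diagrams

### 3.1 Definitions

Fix any ordering of $V$, and label the vertices $1,\dots,n$ accordingly. A decision diagram $D$ has node layers $1,\dots,n+1$. The first layer consists of the root $r$, and the last of the terminal $t$. Each arc joins a layer $j$ to layer $j+1$ and is a 0-arc or a 1-arc. All nodes are reachable from $r$. The *width* is the largest number of nodes in a layer.

**Definition 1** A diagram is *state-based* for $G$ if each node $u$ in layer $j$ has a state $S(u)\subseteq\{j,\dots,n\}$ such that:

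- $S(r)=V$;
- each node $u\ne t$ in layer $j$ has one outgoing 0-arc, and it has one outgoing 1-arc if $j\in S(u)$ and none otherwise;
- each arc $(u,u')$ leaving layer $j$ satisfies
$$S(u')\supseteq\begin{cases}S(u)\setminus\{j\}&\text{for a 0-arc},\\ S(u)\setminus(\{j\}\cup N_j)&\text{for a 1-arc}.\end{cases}\tag{2}$$

The initial diagram of [20] is state-based. The separation algorithm of [20] preserves this property, because a new node receives the state prescribed by the exact transition and copies its arcs from a node whose state contains its own. The arc redirection of [20, Section 7.4] also preserves it, as does merging nodes by taking the union of their states [7].

The definition excludes diagrams that are valid for reasons their states do not record. An example is a counter that accepts all sets up to the size of a maximum independent set. In what follows, *diagram* always means a state-based diagram, with an arbitrary ordering.

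A path *selects* vertex $j$ if it leaves layer $j$ by a 1-arc. It is *within* $U$ if it selects only vertices of $U$.

**Lemma 1** *Consider a path from $u$ to a node $u'$ in layer $m$. If $v\in S(u)$, $v\ge m$, and the path selects no neighbor of $v$, then $v\in S(u')$.*

*Proof* By (2), no arc of the path removes $v$ from the state. □

In particular, each independent set is selected by an $r$-$t$ path.

### 3.2 Network Flow Bounds

The flow model of [20] asks for an integer $r$-$t$ flow of minimum value that sends one unit through the 1-arcs of each layer. We denote its optimum by $z(D)$. By path decomposition, $z(D)$ is the least number of $r$-$t$ paths whose selected sets partition $V$. The optimum of the linear relaxation is $z_{\rm LP}(D)$. By duality,
$$z_{\rm LP}(D)=\max\{w(V)\mid w\in\mathbb R^V,\ w(P)\le1\text{ for all }r\text{-}t\text{ paths }P\},\tag{3}$$
where $w(P)$ is the total weight of the vertices selected by $P$.

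The integer model is NP-hard for general decision diagrams [20, Theorem 3], so we also use a greedy solution. Start with $U=V$. While $U\neq\emptyset$, find an $r$-$t$ path within $U$ that selects the most vertices, and remove these from $U$. Ties are broken by any fixed rule. The number $z_{\rm gr}(D)$ of paths used is computable in time polynomial in the size of $D$, and
$$z_{\rm LP}(D)\le z(D)\le\min\{z_{\rm gr}(D),\chi(G)\}.$$
Replacing the partitioning constraints by covering constraints can only decrease $z$ and $z_{\rm LP}$. Our upper bounds therefore apply to that model as well.

**Lemma 2** *For every clique $K$ and every ordering, there is a diagram $D$ of width at most two with $z_{\rm LP}(D)\ge|K|$.*

*Proof* In layer $j$, use an open node with state $\{j,\dots,n\}$ and a closed node with state $\{j,\dots,n\}\setminus K$. The root is open. For $j\in K$, the 1-arc of the open node leads to the next closed node. All other arcs preserve the type of the node. Identify the two nodes of the last layer, and delete unreachable nodes.

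Condition (2) holds because $K$ is a clique. Each path selects at most one vertex of $K$, so covering $K$ takes $|K|$ units of flow. □

## 4 A Sandwich Theorem

In this section we fix weights $w\in\mathbb R_{\ge0}^V$ and an integer $k\ge1$. For $U\subseteq V$ we write
$$Y_U=\sum_{v\in U}w_vx_v.$$
Zeroth powers equal 1. We will bound the moments $\mu(Y_U^i)$, $i\le k$, in terms of longest paths in a diagram.

### 4.1 Moments and Longest Paths

We use two standard tools of the sum-of-squares method (see, e.g., [5]): reweighting a functional by a square, and the following form of Jensen's inequality.

**Lemma 3** *Let $\mu$ have level at least $k$, and let $\tau\ge0$. If $\mu(Y_U^k)\le\tau^k\mu(1)$, then $\mu(Y_U^i)\le\tau^i\mu(1)$ for $0\le i\le k$.*

*Proof* Put $m_i=\mu(Y_U^i)$. Since $Y_U^i$ is a nonnegative combination of monomials $x_F=x_F^2$ with $|F|\le i$, we have $m_i\ge0$. For the same reason, $\mu(Y_U^{i-1}(s+Y_U)^2)\ge0$ for all real $s$ and $1\le i<k$. Hence $m_i^2\le m_{i-1}m_{i+1}$.

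Suppose that the conclusion first fails at $i$. Then $m_i>\tau^im_0$ and $m_i>\tau m_{i-1}$. If $i<k$, then $m_i>0$ forces $m_{i-1}>0$, and
$$m_{i+1}\ge m_i^2/m_{i-1}>\tau m_i\ge\tau^{i+1}m_0.$$
Both strict inequalities thus propagate to $i=k$, a contradiction. □

Let $u$ be a node in layer $a$, let $b>a$, and let $U\subseteq S(u)\cap\{a,\dots,b-1\}$. We denote by $\lambda(u,b,U)$ the largest weight of a path within $U$ from $u$ to layer $b$. Such a path exists, since we can follow 0-arcs.

The next lemma is the main step. It allows us to distinguish cases according to the node reached in a given layer, although this node need not be a low-degree function of $x$.

**Lemma 4** *Let $u$ be a node in layer $a$, let $m>a$, and let $U\subseteq S(u)$. Put $U_1=U\cap\{a,\dots,m-1\}$ and $U_2=U\setminus U_1$. Let $R$ be the set of nodes in layer $m$ that are reachable from $u$ by a path within $U_1$, and let $p(u')$ be the largest weight of such a path to $u'\in R$.*

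*Let $d\ge2k$ and $\gamma\ge1$. Suppose that every functional $\nu$ of level $d-k$ satisfies*
$$\nu(Y_{U'}^i)\le\big(\gamma\lambda(u,m,U')\big)^i\nu(1)\qquad\forall\,U'\subseteq U_1,\ 0\le i\le k.\tag{4}$$
*Then for every functional $\mu$ of level $d$ and every $c\ge0$,*
$$\mu\big((c+Y_U)^k\big)\le\sum_{u'\in R}\mu\big((c+\gamma p(u')+Y_{U_2\cap S(u')})^k\big).\tag{5}$$

*Proof* Let $i+j\le k$. Consider a tuple $(v_1,\dots,v_j)\in U_2^j$, and let $F$ be its set of entries. The functional $\nu(f)=\mu(x_Ff)$ has level $d-k$, because $\nu(f^2)=\mu((x_Ff)^2)$. Put $U'=U_1\setminus N(F)$. The edge relations give $x_FY_{U_1}^i=x_FY_{U'}^i$.

Take a path attaining $\lambda(u,m,U')$, and let $u_F\in R$ be its last node. Then $\lambda(u,m,U')\le p(u_F)$. The path selects no neighbor of $F$, so $F\subseteq S(u_F)$ by Lemma 1. From (4) and $\mu(x_F)\ge0$ we obtain
$$\mu(x_FY_{U_1}^i)\le(\gamma p(u_F))^i\mu(x_F)\le\sum_{u'\in R:\,F\subseteq S(u')}(\gamma p(u'))^i\mu(x_F).$$

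Multiply by $w_{v_1}\cdots w_{v_j}$ and sum over all tuples. The tuples that contribute to a fixed $u'$ are those in $(U_2\cap S(u'))^j$. Hence
$$\mu(Y_{U_1}^iY_{U_2}^j)\le\sum_{u'\in R}(\gamma p(u'))^i\,\mu(Y_{U_2\cap S(u')}^j).$$
Applying this to each term in the expansion of $(c+Y_{U_1}+Y_{U_2})^k$ gives (5). □

The sum in (5) costs a factor $W$, which becomes $W^{1/k}$ after taking roots. By cutting in the middle, as in Savitch's theorem [25], we incur this factor only $h$ times.

**Lemma 5** *Let $D$ have width at most $W$, and let $g\ge0$ be an integer. Let $u$ be a node in layer $a$, let $1\le b-a\le2^g$, and let $U\subseteq S(u)\cap\{a,\dots,b-1\}$. Every functional $\mu$ of level at least $(g+1)k$ satisfies*
$$\mu(Y_U^i)\le\big(W^{g/k}\lambda(u,b,U)\big)^i\mu(1)\qquad(0\le i\le k).$$

*Proof* We use induction on $g$. First let $b=a+1$, which covers $g=0$. The statement is trivial if $U=\emptyset$ or $i=0$. Otherwise $U=\{a\}$, node $u$ has a 1-arc, and $\lambda(u,b,U)=w_a$. Since $1-x_a=(1-x_a)^2$, we have $\mu(Y_U^i)=w_a^i\mu(x_a)\le w_a^i\mu(1)$.

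Now let $b-a\ge2$. Choose $m$ with $1\le m-a\le 2^{g-1}$ and $1\le b-m\le2^{g-1}$, and put $\gamma=W^{(g-1)/k}$. The induction hypothesis gives (4), so we may apply Lemma 4 with $c=0$. Expand each summand in (5) by the binomial theorem, and apply the induction hypothesis at $u'$. This gives
$$\mu(Y_U^k)\le\sum_{u'\in R}\gamma^k\big(p(u')+\lambda(u',b,U_2\cap S(u'))\big)^k\mu(1).$$
The expression in parentheses is the weight of a path within $U$ from $u$ to layer $b$. As $|R|\le W$,
$$\mu(Y_U^k)\le W\gamma^k\lambda(u,b,U)^k\mu(1)=\big(W^{g/k}\lambda(u,b,U)\big)^k\mu(1).$$
Lemma 3 gives the statement for all $i\le k$. □

### 4.2 Comparison with the Flow Bounds

**Theorem 1** *Let $W\ge2$, $k\ge1$, $d\ge(h+1)k$, and $\rho=W^{h/k}$. Every state-based diagram $D$ for $G$ of width at most $W$, under any ordering, satisfies*
$$z_{\rm LP}(D)\le\rho\,\psi_d(G)\qquad\text{and}\qquad z(D)\le\rho\,\psi_d(G)\ln n+1.$$
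*In particular, for $0<\varepsilon\le1$ there is a level $d=O(\varepsilon^{-1}\log W\log^2n)$ such that all these diagrams satisfy*
$$\frac{z_{\rm LP}(D)}{1+\varepsilon}\le\psi_d(G)\le\chi_f(G).$$

*Proof* Let $\mu$ be optimal in (1). For any $U\subseteq V$ and nonnegative weights on $U$, Lemma 5 with $u=r$, $g=h$, and $i=1$ gives
$$w(U)=\mu(Y_U)\le\rho\,\lambda(r,n+1,U)\,\psi_d(G).\tag{6}$$

Let $w$ be optimal in (3), and let $U=\{v\mid w_v>0\}$. Then $\lambda(r,n+1,U)\le1$, and therefore $z_{\rm LP}(D)=w(V)\le w(U)\le\rho\,\psi_d(G)$.

Next apply (6) with unit weights. Each greedy step removes at least a fraction $1/(\rho\psi_d(G))$ of the remaining vertices. After more than $\rho\psi_d(G)\ln n$ steps none remain, which bounds $z_{\rm gr}(D)$ and hence $z(D)$.

For the last statement, take $k=\lceil h\ln W/\ln(1+\varepsilon)\rceil$ and $d=(h+1)k$. □

For $W=n^{O(1)}$ the program has size $n^{O(\varepsilon^{-1}\log^3n)}$. It involves neither an ordering nor a diagram.

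### 4.3 Branch-and-Bound

If every independent set has weight at most $\tau>0$, then $\chi(G)\ge w(V)/\tau$. Bounds of this form are used in column generation [19]. One way to establish $\tau$ is to branch on the nodes of a layer and to compile a new diagram for each subproblem [8]. We show that this additional freedom is also covered.

**Definition 2** A *branching certificate* for $U=\emptyset$ is a leaf of value 0. For nonempty $U\subseteq V$, it consists of a diagram for $G[U]$ with its own ordering, a layer $m\ge2$ of this diagram, and a branching certificate for $S(u')$ for each node $u'$ in that layer. Its value is $\max_{u'}(p(u')+\tau_{u'})$. Here $p(u')$ is the largest weight of a path from the root to $u'$, and $\tau_{u'}$ is the value of the certificate attached to $u'$.

Choosing the last layer gives the usual longest path bound. Choosing $m=2$ allows branching on a single vertex.

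**Theorem 2** *Suppose that $V$ has a branching certificate of value $\tau>0$ with $T$ leaves, in which all diagrams are state-based and have width at most $W$. Then for $d\ge(h+2)k$,*
$$w(V)/\tau\le(TW^h)^{1/k}\,\psi_d(G).$$

*Proof* Let $\mu$ be optimal in (1), and put $\gamma=W^{h/k}$. We claim that each subcertificate, for a set $U$, with value $\tau'$ and $T'$ leaves, satisfies
$$\mu\big((c+Y_U)^k\big)\le T'(c+\gamma\tau')^k\mu(1)\qquad\forall\,c\ge0.$$
This is clear for a leaf. Otherwise, restrict $\mu$ to the variables in $U$, which gives a functional of level $d$ for $G[U]$. Lemma 5 provides (4) at the root of the diagram. By Lemma 4 and induction,
$$\mu\big((c+Y_U)^k\big)\le\sum_{u'}T_{u'}\big(c+\gamma p(u')+\gamma\tau_{u'}\big)^k\mu(1),$$
where $T_{u'}$ counts the leaves below $u'$. This proves the claim.

Taking $U=V$ and $c=0$, Lemma 3 yields $w(V)=\mu(Y_V)\le T^{1/k}\gamma\tau\,\psi_d(G)$. □

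### 4.4 Limits of the Comparison

Known constructions show that the main features of Theorem 1 are necessary.

*Example 1* The Lovász number does not suffice. Alon [1] constructed triangle-free graphs with Lovász number $O(n^{2/3})$. The complement $G$ of such a graph has no independent set of size three. Its exact diagram therefore has polynomial size and gives a bound of at least $n/2$, while $\psi_1(G)=O(n^{2/3})$.

*Example 2* The Sherali–Adams hierarchy over the edge constraints does not suffice. On the complete graph, level $d$ admits the point with all coordinates $1/(d+2)$, so the corresponding coloring bound is at most $d+2$. Width two gives $n$.

*Example 3* The level must grow at least linearly in $\log W$. The parity lower bounds of Grigoriev [16] and Schoenebeck [26] give, for each $\delta>0$, graphs with $\chi_f(G)\ge8-\delta$ and $\psi_d(G)\le4$ at a level $d=\Omega(n)$. Their exact diagrams have width at most $2^n$ and attain $\chi_f(G)$ [12]. For fixed $\varepsilon<1$, the level in Theorem 1 thus exceeds what these graphs require by a factor of only $O(\log^2n)$.

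## 5 Hardness of Finding a Diagram

Theorem 1 produces a bound, but not a diagram. We now show that producing a diagram is hard. Hardness of finding cliques does not imply this, since a diagram can give a strong bound without containing a large clique. We need instances for which every diagram of moderate width is weak.

### 5.1 Long Paths in Narrow Diagrams

The following lemma is a combinatorial counterpart of Lemma 5. A small hitting set takes the role of the tuple in Lemma 4.

**Lemma 6** *Let $D$ have width at most $W$, where $W\ge2$, and let $L\ge8h^2\ln W$ be an integer. Let $B_1,\dots,B_T$ be blocks of $L$ vertices each, such that all vertices of $B_i$ precede those of $B_{i+1}$. Suppose that each vertex of a block has at most one neighbor in each other block. Then some $r$-$t$ path within $B_1\cup\dots\cup B_T$ selects at least $T/2$ vertices.*

*Proof* Put $\delta=1/(2h)$ and $s=\lceil2h\ln W\rceil$. Then $W(1-\delta)^s<1$ and $s\le4h\ln W\le\delta L$. We prove the following claim by induction on $g$.

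> Consider a run of $q$ consecutive blocks, with $1\le q\le2^g$. Let $u$ be a node whose layer is at most the first vertex of the run, and let $U\subseteq S(u)$ be contained in the run. Then some path within $U$, from $u$ to the layer following the last vertex of the run, selects at least $|U|/L-g\delta q$ vertices.

Let $q=1$, which covers $g=0$. If $U=\emptyset$, follow 0-arcs. Otherwise, select one vertex of $U$ and follow 0-arcs elsewhere. This is possible by Lemma 1, and it suffices because $|U|\le L$.

For $q\ge2$, split the run into nonempty runs of $q_1,q_2\le2^{g-1}$ blocks, and split $U$ into $U_1,U_2$ accordingly. Let $m$ be the layer following the last vertex of the first run. Call a node $u'$ in layer $m$ *bad* if
$$|U_2\setminus S(u')|>\delta Lq_2.$$
There is a set $F\subseteq U_2$ with $|F|\le s$ that is not contained in the state of any bad node. If there are no bad nodes, take $F=\emptyset$. Otherwise, draw $s$ independent uniform samples from $U_2$. Since $|U_2|\le Lq_2$, they all lie in the state of a given bad node with probability at most $(1-\delta)^s$, and a union bound applies.

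Each vertex of $F$ has at most $q_1$ neighbors in $U_1$. Hence
$$|U_1\setminus N(F)|\ge|U_1|-sq_1\ge|U_1|-\delta Lq_1.$$
By induction, a path within $U_1\setminus N(F)$ from $u$ to a node $u'$ in layer $m$ selects at least $|U_1|/L-g\delta q_1$ vertices. Lemma 1 gives $F\subseteq S(u')$, so $u'$ is not bad. The induction hypothesis for $u'$ and $U_2\cap S(u')$ extends the path by at least $|U_2|/L-g\delta q_2$ selected vertices. This proves the claim.

Apply the claim with $u=r$, $g=h$, and $U=B_1\cup\dots\cup B_T$, and complete the path by 0-arcs. It selects at least $T-h\delta T=T/2$ vertices. □

To find such blocks under every ordering, we use a condition that does not refer to the ordering. A *consistent labeling* of $G$ assigns to each vertex a partial function on a common index set, such that the labels of adjacent vertices agree wherever both are defined.

**Lemma 7** *Let $n\ge3$, and let $G$ have a consistent labeling with at most $M$ indices, where $M\ge1$. Suppose that for every set of $b$ vertices there is an index at which their labels take at least $L$ distinct values. If $W\ge2$ and $L\ge8h^2\ln W$, then every diagram $D$ of width at most $W$ satisfies*
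$$z_{\rm gr}(D)\le5bM\ln n.$$

*Proof* Let $U\subseteq V$ with $|U|\ge b$. Following the ordering of $D$, form $\lfloor|U|/b\rfloor\ge|U|/(2b)$ consecutive groups of $b$ vertices of $U$. For each group, choose an index at which it takes $L$ distinct values. Some index is chosen by at least $|U|/(2bM)$ groups.

In each of these groups, keep a block of $L$ vertices with distinct values at that index. By consistency, a vertex of one block has at most one neighbor in any other block. Lemma 6 gives a path within $U$ that selects at least $|U|/(4bM)$ vertices.

The greedy procedure therefore makes at most $4bM\ln n+1$ steps while $|U|\ge b$. Since each step removes a vertex, it makes at most $b-1$ further steps. □

### 5.2 A Polynomial Gap

For $0<\beta<1$, define
$$W_\beta(n)=\exp\big(\exp((\ln n)^\beta)\big).$$
This function grows faster than every quasi-polynomial.

We use the following result of Dinur et al. [13], in the form given in [14, Corollary 1.6].

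**Proposition 1** *For every $0<\eta<1$, satisfiability of formulas of length $N$ has a polynomial-time nonadaptive verifier that uses $O(\log N)$ random bits and reads $O((\log N)^\eta)$ positions of a proof over an alphabet of size $2^{O((\log N)^{1-\eta})}$. For a satisfiable formula, some proof is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $N^{-\Omega(1)}$.*

**Theorem 3** *For every $0<\beta<1$ there are $c>0$ and a polynomial-time reduction that maps a formula to an $n$-vertex graph $G$ and an integer $\kappa$, with the following properties.*

- *If the formula is satisfiable, then $\omega(G)=\chi(G)=\kappa$, and every ordering admits a state-based diagram $D$ of width at most two with $z_{\rm LP}(D)=\kappa$.*
- *Otherwise, every state-based diagram $D$ of width at most $W_\beta(n)$, under any ordering, satisfies $z(D)\le z_{\rm gr}(D)\le\kappa/n^c$.*

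*Proof* By padding, we may assume that the length $N$ of the formula is large. Apply Proposition 1 with $\eta=(1-\beta)/2$. Let $M=N^{O(1)}$ be the number of positions that the verifier can read. Repeating the verifier a constant number of times on the same proof reduces its error to at most $(NM)^{-2}$, without changing $M$. Let $q=O((\log N)^\eta)$ bound the resulting number of queries, and let $\kappa=N^{O(1)}$ be the number of random strings. By adding unused random bits, we ensure that $\kappa\ge NM$.

We use the graph of Feige et al. [15]. A vertex consists of a random string and an accepted assignment to the positions read on that string. Two vertices are adjacent if their strings differ and their assignments agree on all common positions. The assignments form a consistent labeling with $M$ indices.

The verifier reads $O(\log N)$ bits in total. Hence $G$ can be constructed in polynomial time, and $n\le N^C$ for a constant $C\ge1$. Put $c=1/(2C)$. If $n<\kappa$, the formula is unsatisfiable, and we output the edgeless graph on $\kappa$ vertices instead. We may thus assume that $n\ge\kappa$.

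The vertices with a given random string form an independent set, so $\chi(G)\le\kappa$. If the formula is satisfiable, a proof that is always accepted gives a clique of size $\kappa$. Lemma 2 then gives the first property.

Suppose that the formula is unsatisfiable, and put $L=\lfloor(NM)^{1/q}\rfloor$. Let $U$ be a set of vertices whose labels take fewer than $L$ values at each position. Construct a random proof by choosing one of these values uniformly and independently at each position, and any symbol where no value occurs. Each vertex of $U$ agrees with this proof with probability at least $L^{-q}\ge1/(NM)$.

The vertices that agree with a fixed proof correspond to distinct random strings on which it is accepted. There are at most $\kappa/(NM)^2$ of them. Taking expectations gives $|U|\le\kappa/(NM)$. The labeling therefore satisfies the hypothesis of Lemma 7 with
$$b=\lfloor\kappa/(NM)\rfloor+1\le2\kappa/(NM).$$

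We have $\ln L=\Omega((\ln N)^{1-\eta})$, whereas $\ln(8h^2\ln W_\beta(n))=O((\ln N)^\beta)$. Since $1-\eta>\beta$, Lemma 7 applies with $W=W_\beta(n)$ for large $N$. It gives
$$z_{\rm gr}(D)\le\frac{10\kappa\ln n}{N}\le\frac{\kappa}{\sqrt N}\le\frac{\kappa}{n^c}.\qquad\square$$

### 5.3 A Nearly Linear Gap

A larger gap follows from the hardness of maximum clique, at the price of a quasi-polynomial reduction. The natural labels are now Boolean, and we obtain many distinct values by grouping indices.

A family of partial Boolean functions *shatters* an index set $J$ if each of the $2^{|J|}$ patterns on $J$ is the restriction of a member defined on all of $J$. The next lemma and its proof are due to Alon et al. [2]. We include the proof for completeness.

**Lemma 8** *Let $\mathcal H$ be a family of partial Boolean functions on $M_0$ indices that shatters no set of size $\ell$. There is a set of at most $2^{\ell\log_2^2(M_0+1)}$ total functions such that each member of $\mathcal H$ extends to one of them.*

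*Proof* Let $\operatorname{sh}(\mathcal F)$ count the sets shattered by a family $\mathcal F$. It is at least 1 if $\mathcal F$ is nonempty, and $\operatorname{sh}(\mathcal H)\le(M_0+1)^\ell$. For an index $i$, let $\mathcal F_0$ and $\mathcal F_1$ be the subfamilies with values 0 and 1 at $i$. A set shattered by either one omits $i$ and is shattered by $\mathcal F$. If both shatter it, then $\mathcal F$ also shatters its union with $\{i\}$. Hence
$$\operatorname{sh}(\mathcal F)\ge\operatorname{sh}(\mathcal F_0)+\operatorname{sh}(\mathcal F_1).$$

Given $\sigma\in\mathcal H$, start with $\mathcal F=\mathcal H$ and scan the indices in a fixed order. At index $i$, let $e$ maximize $\operatorname{sh}(\mathcal F_e)$, with $e=0$ in case of a tie. If $\sigma(i)=1-e$, output $1-e$, record $i$, and replace $\mathcal F$ by $\mathcal F_{1-e}$. Otherwise, output $e$.

The output extends $\sigma$ and is determined by the set of recorded indices. The family $\mathcal F$ always contains $\sigma$, and each record at least halves $\operatorname{sh}(\mathcal F)$. There are thus at most $\ell\log_2(M_0+1)$ records, and at most $(M_0+1)^{\ell\log_2(M_0+1)}$ outputs. □

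**Theorem 4** *For all $\varepsilon,\beta\in(0,1)$ there is a deterministic quasi-polynomial-time reduction that maps a formula to an $n$-vertex graph $G$, with the following properties.*

- *If the formula is satisfiable, then $\omega(G)\ge n^{1-\varepsilon}$, and every ordering admits a state-based diagram $D$ of width at most two with $z_{\rm LP}(D)\ge n^{1-\varepsilon}$.*
- *Otherwise, every state-based diagram $D$ of width at most $W_\beta(n)$, under any ordering, satisfies $z(D)\le z_{\rm gr}(D)\le n^\varepsilon$.*

*Proof* By Håstad [18] and Zuckerman [27], it is NP-hard to distinguish $n_0$-vertex graphs $H$ with $\omega(H)\ge n_0^{1-\varepsilon/2}$ from those with $\omega(H)\le n_0^{\varepsilon/2}$. We may assume that $n_0$ is large. Fix a constant $a>2$ with $a-2>(a+1)\beta$, and put
$$k=\lceil(\ln n_0)^a\rceil,\qquad\ell=\lceil(\ln n_0)^{a-2}\rceil.$$

Let $G$ be the $k$-th strong power of $H$. Its vertices are the $k$-tuples of vertices of $H$, and distinct tuples are adjacent if they are equal or adjacent in every coordinate. Then $n=n_0^k$ is quasi-polynomial in $n_0$, and $\ln n=\Theta((\ln n_0)^{a+1})$. Products and coordinate projections of cliques are cliques, so $\omega(G)=\omega(H)^k$. Lemma 2 gives the first property.

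Now suppose that $\omega(G)\le n^{\varepsilon/2}$. Introduce an index $(i,\{y,y'\})$ for each coordinate $i$ and each pair of distinct nonadjacent vertices $y<y'$ of $H$. There are $M_0\le kn_0^2$ indices. At this index, the label of a tuple $v$ is 0 if $v_i=y$, is 1 if $v_i=y'$, and is undefined otherwise. Distinct tuples are adjacent exactly when their labels agree wherever both are defined. In particular, the tuples whose labels extend to a given total function form a clique.

By Lemma 8, the labels of any
$$b=\big\lfloor2^{\ell\log_2^2(M_0+1)}\,\omega(G)\big\rfloor+1$$
vertices shatter a set of $\ell$ indices. Since $\ell\log_2^2(M_0+1)=O((\ln n_0)^a)=o(\ln n)$, we have $b\le n^{\varepsilon/2+o(1)}$.

Define a second labeling whose indices are the $\ell$-subsets $J$ of the first index set. The value of a vertex at $J$ is the restriction of its first label to $J$, provided that this label is defined on all of $J$. This labeling is consistent and has at most $M=(M_0+1)^\ell=n^{o(1)}$ indices. Any $b$ vertices take $L=2^\ell$ distinct values at one of them.

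Finally, $\ln L=\Omega((\ln n_0)^{a-2})$ and $\ln(8h^2\ln W_\beta(n))=O((\ln n_0)^{(a+1)\beta})$. By the choice of $a$, Lemma 7 applies, and
$$z_{\rm gr}(D)\le5bM\ln n\le n^{\varepsilon/2+o(1)}\le n^\varepsilon.\qquad\square$$

The two theorems have the following consequence for any procedure that compiles or refines a diagram.

**Corollary 1**

1. *There is $c>0$ such that, unless P = NP, no polynomial-time algorithm outputs a state-based diagram with $z(D)>\chi(G)/n^c$ for all sufficiently large graphs with $\omega(G)=\chi(G)$.*
2. *Let $0<\varepsilon<1$. Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm outputs a state-based diagram with $z(D)>n^\varepsilon$ for all sufficiently large graphs with $\omega(G)\ge n^{1-\varepsilon}$.*

*Proof* Apply Theorem 3 or Theorem 4 with $\beta=1/2$, and run the supposed algorithm on $G$ up to its time bound. Accept the formula if the output satisfies Definition 1 and $z_{\rm gr}(D)$ exceeds $\kappa/n^c$ or $n^\varepsilon$, respectively. Both tests take time polynomial in the size of the output.

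A satisfiable formula is accepted because $z_{\rm gr}(D)\ge z(D)$. An unsatisfiable formula is rejected because the width of the output is at most the running time, which is below $W_{1/2}(n)$ for large $n$. □

## 6 Conclusion

We studied whether the best case of graph coloring with state-based decision diagrams can be attained algorithmically. For the diagrams themselves the answer is negative. Unless P = NP, no polynomial-time combination of ordering, separation, merging, and redirection rules is competitive with the best diagram of width two, even if a small polynomial loss in the bound is accepted. For their linear flow bounds the answer is positive. One semidefinite program of quasi-polynomial size dominates those of all polynomial-size diagrams up to a factor $1+\varepsilon$. This program is too large for direct use on benchmark instances, but it bounds what any choice of these rules can achieve.

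Two quantitative questions remain. We do not know whether the level in Theorem 1 can be made independent of $n$. We also do not know whether the gap of Theorem 4 can be obtained by a polynomial-time reduction.

## References

1. N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.
2. N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021. arXiv:2107.08444.
3. H. R. Andersen, T. Hadzic, J. N. Hooker, and P. Tiedemann. A constraint store based on multivalued decision diagrams. In *Proceedings of CP*, 2007.
4. A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020.
5. B. Barak, J. A. Kelner, and D. Steurer. Rounding sum-of-squares relaxations. In *Proceedings of STOC*, 2014.
6. D. Bergman and A. A. Cire. On finding the optimal BDD relaxation. In *Proceedings of CPAIOR*, 2017.
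7. D. Bergman, A. A. Cire, W.-J. van Hoeve, and J. N. Hooker. Optimization bounds from binary decision diagrams. *INFORMS Journal on Computing*, 26(2), 2014.
8. D. Bergman, A. A. Cire, W.-J. van Hoeve, and J. N. Hooker. Discrete optimization with decision diagrams. *INFORMS Journal on Computing*, 28(1), 2016.
9. B. Bergougnoux, T. Korhonen, and I. Razgon. New width parameters for independent set: One-sided-mim-width and neighbor-depth. In *Proceedings of WG*, 2023.
10. D. Bienstock and N. Ozbay. Tree-width and the Sherali–Adams operator. *Discrete Optimization*, 1(1), 2004.
11. B. Bollig and I. Wegener. Improving the variable ordering of OBDDs is NP-complete. *IEEE Transactions on Computers*, 45(9), 1996.
12. T. Brand and S. Held. Fractional chromatic numbers from exact decision diagrams. arXiv:2411.03003, 2024.
13. I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.
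14. I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proceedings of STOC*, 2015. arXiv:1505.06362.
15. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.
16. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.
17. N. Gvozdenović and M. Laurent. The operator Ψ for the chromatic number of a graph. *SIAM Journal on Optimization*, 19(2), 2008.
18. J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 1999.
19. S. Held, W. Cook, and E. C. Sewell. Maximum-weight stable sets and safe lower bounds for graph coloring. *Mathematical Programming Computation*, 4(4), 2012.
20. W.-J. van Hoeve. Graph coloring with decision diagrams. *Mathematical Programming*, 192, 2022.
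21. A. Karahalios and W.-J. van Hoeve. Column elimination: An iterative approach to solving integer programs. Preprint, Optimization Online, 2024.
22. T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *Proceedings of ICALP*, 2021. arXiv:2102.06901.
23. J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Proceedings of IPCO*, 2001.
24. L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1), 1979.
25. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.
26. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.
27. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
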